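\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\textbf{How Much Does Knowing the Model Help?\\[2mm]
A Sharp Memory--Sample Bound for PageRank}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.3in}

\noindent\textbf{Abstract.} Borkar and Mathkar compute PageRank from sampled transitions, storing one number per page and assuming nothing about the transition probabilities. We ask how much better an algorithm can do if it knows that the surfer chooses uniformly among the links of a page. With unlimited memory it can do far better, since $O(L\log N)$ samples reveal a nearly regular graph with $N$ pages and about $L$ links. We prove that with $S$ bits of memory and $L\ll n\ll L^2/S$ samples, every algorithm has worst-case mean square relative error at least $(1-o(1))c^2N/n$ on these graphs, where $c$ is the damping factor. The Borkar--Mathkar scheme with averaging has exactly twice this error, and a model-free variant attains it. The error becomes smaller than any given inverse power of $N$ once $nS$ exceeds $L^2$ by a polylogarithmic factor. We also obtain a lower bound for finding the top page. The proofs rest on an inequality of Cram\'er--Rao type, with the sharp constant, for a discrete parameter observed through short messages.\\

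\noindent\textbf{Key words:} PageRank, Model-Free Learning, Stochastic Approximation, Memory--Sample Tradeoffs, Lower Bounds

\section{Introduction}

A learning scheme is called model-free for two reasons: it assumes no particular form for the transition probabilities, and it does not store an estimate of them. Such schemes average noisy observations, so their mean square error decays like the reciprocal of the number of samples. When the transition probabilities range over a continuum, the Cram\'er--Rao bound explains why this cannot be avoided. When they are known to belong to a finite set, that explanation fails. A learner can then identify the model, and its error decays exponentially.\\

PageRank offers both situations. Borkar and Mathkar \cite{BM} proposed a reinforcement learning scheme for it based on `split sampling', in which each observation is a uniformly chosen page together with one transition out of that page. They proved convergence and a finite time bound for ranking. They stressed that the scheme does not need the usual assumption that all links of a page are equally likely. Under that assumption, however, the model is just a graph, and it is known exactly as soon as every link has been seen. One might therefore expect a large improvement from using the assumption, even if only part of the graph can be stored.\\

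We show that there is no such improvement until the product of memory and sample size reaches the square of the number of links. Below this threshold, on nearly regular graphs of at least polylogarithmic degree, the averaged scheme of \cite{BM} can be improved by a factor of two and no more. The factor of two can itself be gained without using the model. For example, a dense graph is determined by $O(N^2\log N)$ samples, but an algorithm with $O(N\log N)$ bits needs $\Omega(N^3/\log N)$ samples before it can beat the model-free error by one percent.\\

Lower bounds for PageRank are known in query models, see \cite{WWWY} and its references. For one pass over the links in random order, Kallaugher, Kapralov and Price \cite{KKP} show that $\Omega(N)$ bits are needed on directed graphs. Our concern is with larger memories and with streams in which every link recurs many times. Tradeoffs between memory and samples have been studied for other problems, e.g., in \cite{CMVW}, \cite{SSV}. See \cite{BOS} for a survey.\\

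Two lines of work are closest to our main inequality. Barnes, Han and \"Ozg\"ur \cite{BHO} and Acharya, Canonne, Sun and Tyagi \cite{ACST} bound the information that short messages carry about each coordinate of a parameter, and deduce that the whole parameter is hard to estimate. The first half of our Lemma 1 is a bound of this kind. We need the exact error in estimating \emph{sums} of many binary coordinates, which requires control of their joint behavior. Lower bounds for such sums come from the Gap-Hamming problem \cite{CR}, and Woodruff \cite{W} proved one for counting the elements of a set from independent samples. Those bounds concern an accuracy of the order of the square root of the size of the set. Ours gives the exact constant at the much finer accuracies that become possible when each element is sampled many times. To our knowledge it is new. Its proof borrows the test function method of Weinstein and Weiss \cite{WW} and the `pinning' idea of Montanari \cite{Mo} and Raghavendra and Tan \cite{RT}. Our analysis of averaging follows Polyak and Juditsky \cite{PJ}.\\

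Section 2 states the main theorem and analyzes the algorithms. Section 3 proves the lower bound. Section 4 treats ranking and the sharpness of the main inequality, and Section 5 concludes.

\section{The Algorithms}

Fix $c\in(0,1)$ and let $\alpha:=1-c$. For an $N\times N$ stochastic matrix $P=[p(i,j)]$, the PageRank vector is $\alpha z^*/N$, where
\[
z^*=\one+cP^\top z^* .
\]
We observe independent pairs $(X_k,Y_k)$, $1\le k\le n$, with $X_k$ uniform on $\{1,\dots,N\}$ and $\PP(Y_k=j\mid X_k=i)=p(i,j)$. An \emph{$S$-bit algorithm}, $S\ge1$, has at most $2^S$ states. Its next state is an arbitrary randomized function of the time, the current state and the current pair. Its output is a function of the final state. No limit is placed on computation.\\

Let $d$ be an integer with $(\log N)^3\le d<N/2$, and put $L:=Nd$. Let $\G$ be the set of directed graphs on $N$ nodes, without loops or multiple links, whose in-degrees and out-degrees all lie within $d^{3/4}$ of $d$. For a graph, $p(i,\cdot)$ is the uniform distribution on the out-neighbors of $i$.

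Limits are taken as $N\to\infty$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\delta_i$ for the $i$th unit vector. The letter $K$ denotes constants that may depend on $c$ and may change from line to line.\\

Uniformly over $\G$, the column sums of $P$ are $1+o(1)$, and for large $N$ its entries are at most $2/d$. Since $z^*=\sum_{l\ge0}c^l(P^\top)^l\one$, and $\|P\|^2$ is at most the largest column sum,
\begin{equation}
z^*(i)=\frac{1+o(1)}{\alpha}\ \ \text{for all } i,\qquad \|P\|\le1+o(1). \label{flat}
\end{equation}
We define the \emph{error} of an estimate $\hat z$ to be $\frac{\alpha^2}{N}\E\|\hat z-z^*\|^2$. By (\ref{flat}), this is the mean square relative error per page, up to a factor $1+o(1)$. Let $\mathcal E(n,S)$ be the infimum, over $S$-bit algorithms using $n$ samples, of the largest error on $\G$.\\

The scheme of \cite{BM} is $z_{k+1}=z_k+a(k)D_{k+1}$, where, writing $(X,Y)$ for $(X_{k+1},Y_{k+1})$,
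\begin{equation}
D_{k+1}=(1-z_k(X))\,\delta_X+c\,z_k(X)\,\delta_Y. \label{bm}
\end{equation}
Replacing the first term by its conditional mean gives a second model-free scheme,
\begin{equation}
D_{k+1}=\frac1N(\one-z_k)+c\,z_k(X)\,\delta_Y. \label{var}
\end{equation}
We run both from $z_0=0$ with the constant step-size $a:=\sqrt{N/n}$. The output is the average $\bar z$ of $z_{n_0},\dots,z_{n-1}$, where $n_0:=\lceil n\sqrt a\,\rceil$.\\

\noindent\textbf{Theorem 1:}
\begin{enumerate}
\item[(a)] If $n/L\to\infty$ and $nS/L^2\to0$, then
\[
\mathcal E(n,S)\ \ge\ (1-o(1))\,\frac{c^2N}{n}.
\]
\item[(b)] Let $L\le n\le L^2$. Uniformly over $\G$, the error of $\bar z$ is $(2+o(1))c^2N/n$ for (\ref{bm}) and $(1+o(1))c^2N/n$ for (\ref{var}). Both can be run with $O(N\log N)$ bits, at an additional error of $o(N/n)$.
\item[(c)] For each $A>0$ there is a constant $K_A$ such that $\mathcal E(n,S)\le N^{-A}$ whenever $K_AN\log N\le S\le L$ and $nS\ge K_AL^2(\log N)^3$. With unlimited memory, $n\ge K_AL\log N$ suffices.
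\end{enumerate}

Thus (a) holds with equality when $S\ge KN\log N$. We prove (b) and (c) here and (a) in the next section.\\

\noindent\textbf{Proof of (b):} Let $B:=I-cP^\top$ and $y_k:=z_k-z^*$. By (\ref{flat}), for large $N$ we have $\langle y,By\rangle\ge\frac\alpha2\|y\|^2$ for all $y$, and $\|B^{-1}\|\le 2/\alpha$. For both schemes,
\[
D_{k+1}=-\frac1NBy_k+M_{k+1},\qquad \E\big[\|D_{k+1}\|^2\mid z_k\big]\le K\Big(1+\frac{\|y_k\|^2}{N}\Big),
\]
where $\{M_k\}$ is a martingale difference sequence. Since $a\to0$, it follows that
\[
\E\|y_{k+1}\|^2\le\Big(1-\frac{a\alpha}{2N}\Big)\E\|y_k\|^2+Ka^2 .
\]
Now $\|y_0\|^2\le KN$ and $an_0/N\ge a^{-1/2}$. Hence $\E\|y_k\|^2\le KN$ for all $k$, and $\E\|y_k\|^2\le KaN$ for $k\ge n_0$. Summing the iteration, with $n':=n-n_0=(1-o(1))n$,
\[
\bar z-z^*=\frac N{n'}\sum_{k=n_0}^{n-1}B^{-1}M_{k+1}-\frac{N}{an'}B^{-1}(y_n-y_{n_0}).
\]
The last term has mean square at most $Ka^3N=o(N^2/n)$.

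For $l\ge1$, $(P^\top)^l\delta_i$ is a probability vector with entries at most $2/d$. Therefore $\|B^{-1}\delta_i-\delta_i\|\le K/\sqrt d$. For $k\ge n_0$, each of $z_k(X)-1/\alpha$, $By_k/N$ and $(\one-z_k)/N$ tends to zero in mean square, uniformly in $k$. So, up to a term with mean square $o(1)$,
\[
B^{-1}M_{k+1}=\frac c\alpha(\delta_Y-\delta_X)\ \text{ for (\ref{bm})},\qquad B^{-1}M_{k+1}=\frac c\alpha\delta_Y\ \text{ for (\ref{var})}.
\]
As $X\ne Y$, the squared norms of these vectors are $2c^2/\alpha^2$ and $c^2/\alpha^2$. Orthogonality of martingale differences gives the stated errors.

To bound the memory, round each component to a multiple of $n^{-3}$ after every step. By the same computation as for $y_k$, the linear part of a step does not increase mean square distances. So rounding moves the iterates by at most $\sqrt N/n^2$ in root mean square. Stop and output $0$ if some $\|z_k\|$ exceeds $n^3$, which has probability at most $KN/n^5$. These changes add $o(N/n)$ to the error. The iterate and its running sum then occupy $O(N\log N)$ bits. \hfill$\Box$\\

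\noindent\textbf{Proof of (c):} Constants here may depend on $A$. A given link is missed by $K_1L\log N$ samples with probability at most $N^{-K_1/2}$. A union bound gives the claim for unlimited memory, provided we clip the output to $[0,N/\alpha]^N$.

With $S$ bits, perform $K\log N$ steps of the power method $z\leftarrow\one+cP^\top z$, keeping $K\log N$ bits per component. For large $K$ this computes $z^*$ to any given inverse polynomial accuracy. To perform one step, divide the nodes into at most $KL\log N/S$ groups, each small enough that its out-links fit in $S/2$ bits. For each group in turn, read $K_1L\log N$ samples, record the out-links of the group, add its contribution to $cP^\top z$, and erase the links. For large $K_1$, the event that a link is ever missed contributes at most $N^{-A}/2$ to the error of the clipped output. The total number of samples is at most $KL^2(\log N)^3/S$. \hfill$\Box$

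\section{The Lower Bound}

We first consider a problem without graphs. Let $U$ be a finite set and $x$ a uniformly random subset of $U$. Given $x$, let $\xi_1,\dots,\xi_T$ be independent random subsets of $x$, each retaining every element independently with probability $\theta\in(0,\frac12]$. Player $t$ sees $\xi_t$ and the earlier messages, and sends a message $m_t$ with at most $2^S$ possible values. From $m_1,\dots,m_T$ one forms an estimate $F$ of a function $\psi(x)$ with values in a Euclidean space. Randomization is allowed.

Write $x+u$ for $x\cup\{u\}$, $x-u$ for $x\setminus\{u\}$, and $\partial_u\psi(x):=\psi(x+u)-\psi(x-u)$. Given unit vectors $\gamma_u$, $u\in U$, define
\[
\zeta:=\frac1{|U|}\sum_{u\in U}\E\big(1-\langle\gamma_u,\partial_u\psi(x)\rangle\big)^+,\qquad \omega:=\frac{TS}{|U|}.
\]
For instance, $\psi(x)=|x|$ has $\zeta=0$.\\

\noindent\textbf{Theorem 2:} There is an absolute constant $K$ such that, if $\omega\le\frac14$,
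\[
\E\|F-\psi(x)\|^2\ \ge\ \frac{|U|\,\big((1-\zeta-K\sqrt\omega\,)^+\big)^2}{4+\frac{2T\theta}{1-\theta}+KT\sqrt\omega}.
\]

We shall construct variables $V_u$ that play the role of the score function in the Cram\'er--Rao bound. Their pairwise correlations turn out to be, to first order, the negatives of entries of a covariance matrix. Positive semidefiniteness then bounds their total. Revealing a small random part of the data controls the second order terms.\\

By conditioning on the coins, we may assume that the messages and $F$ are deterministic functions of their inputs. Independently of everything else, choose $s$ uniformly from $[0,\sqrt\omega\,]$, and let $R$ contain each element of $U$ independently with probability $s$. Define the enlarged transcripts
\[
\Pi_t:=\big(R,\ (m_j,\ \xi_j\cap R)_{j\le t}\big),\qquad \Pi:=\Pi_T .
\]
Given $x$ and $R$, the probability of a value of $\Pi$ is $\prod_tp_t(x)$. Here $p_t(x)$ is the probability of the observed $(m_t,\xi_t\cap R)$ given $x$, $R$ and the earlier messages. Let $Q_t$ be the conditional law of $\xi_t$ given $x$ and $\Pi_t$.

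Deleting an element from $x$ has the same effect on $\xi_t$ as conditioning that element not to be retained. Hence, for distinct $u,v\in x\setminus R$,
\begin{equation}
\begin{split}
\lambda_t(u)&:=\frac{p_t(x-u)}{p_t(x)}=\frac{Q_t(u\notin\xi_t)}{1-\theta},\\
\lambda_t(u,v)&:=\frac{p_t(x-u-v)}{p_t(x)}=\frac{Q_t(u,v\notin\xi_t)}{(1-\theta)^2}.
\end{split} \label{lr}
\end{equation}
In particular, one deletion multiplies $p_t$ by at most $2$, and a transcript that is possible after a deletion was possible before it. Put
\[
h_t(u,v):=\Big|\sqrt{\lambda_t(u,v)}-\sqrt{\lambda_t(u)\lambda_t(v)}\Big| .
\]

\noindent\textbf{Lemma 1:} For every $t$,
\[
\E\sum_{u\in x\setminus R}(\lambda_t(u)-1)^2\le KS,\qquad \E\sum_{u\ne v\in x\setminus R}h_t(u,v)^2\le\frac{KS}{\sqrt\omega}.
\]

\noindent\textbf{Proof:} Condition on $x$ and $m_1,\dots,m_{t-1}$. This does not change the law of $(s,R)$. The indicators $\xi^u:=I\{u\in\xi_t\}$ are now independent. For a fixed set $R$ let $\xi^R:=(\xi^u)_{u\in R}$, and let $J(R):=I(\xi^R;m_t)\in[0,S]$ be the mutual information in nats. For distinct $u,v\notin R$, independence and the chain rule give
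\begin{align*}
J(R+u)-J(R)&=I(\xi^u;\,m_t,\xi^R),\\
J(R+u+v)-J(R+u)-J(R+v)+J(R)&=I(\xi^u;\xi^v\mid m_t,\xi^R).
\end{align*}
Let $\E_s$ denote the average over $R$ at density $s$, and put $\Phi(s):=\E_sJ(R)$ for $0\le s\le1$. Differentiating this polynomial,
\begin{align*}
\Phi'(s)&=\frac1{1-s}\,\E_s\sum_{u\notin R}I(\xi^u;\,m_t,\xi^R),\\
\Phi''(s)&=\frac1{(1-s)^2}\,\E_s\sum_{u\ne v\notin R}I(\xi^u;\xi^v\mid m_t,\xi^R).
\end{align*}
So $\Phi$ is increasing and convex, with values in $[0,S]$. It follows that $\Phi'\le2S$ on $[0,\frac12]$, and that the average of $\Phi''$ over $[0,\sqrt\omega\,]$ is at most $2S/\sqrt\omega$.

The relative entropy of distributions $\mu,\nu$ is at least $\sum_i(\sqrt{\mu_i}-\sqrt{\nu_i})^2$. Keep only the term in which the indicators vanish. For $u,v\in x\setminus R$, (\ref{lr}) gives
\begin{align*}
I(\xi^u;\,m_t,\xi^R)&\ge(1-\theta)\,\E\big[(\sqrt{\lambda_t(u)}-1)^2\mid R\big],\\
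I(\xi^u;\xi^v\mid m_t,\xi^R)&\ge(1-\theta)^2\,\E\big[h_t(u,v)^2\mid R\big].
\end{align*}
Since $(\lambda-1)^2\le6(\sqrt\lambda-1)^2$ for $0\le\lambda\le2$, both claims follow. \hfill$\Box$\\

For a sequence $a=(a_1,\dots,a_T)$ of non-negative numbers, define
\[
g(a):=\Big(1-\max_{t\le T}|\log(a_1\cdots a_t)|\Big)^+,
\]
with $g(a)=0$ if some $a_t=0$. If $g(a)=1-\kappa>0$, all partial products lie in $[e^{-\kappa},e^{\kappa}]$. Consequently,
\begin{equation}
g(a)>0\ \Longrightarrow\ a_t\ge e^{-2},\quad a_t\ge g(a)^2\ \text{ for all } t,\quad\text{and}\quad \prod_ta_t\ge g(a). \label{g}
\end{equation}
For $u\notin R$, whether or not $u\in x$, set $\lambda_t(u):=p_t(x-u)/p_t(x+u)$. The denominator is almost surely positive, and the definition agrees with (\ref{lr}). Let
\[
g_u:=g(\lambda_1(u),\dots,\lambda_T(u)),\qquad
V_u:=\begin{cases}g_u,&u\in x,\\ -g_u\big/\prod_t\lambda_t(u),&u\notin x.\end{cases}
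\]
For $u\in R$ set $g_u=V_u=0$. By (\ref{g}), $|V_u|\le1$. For a given $\Pi$, the value of $g_u$ is the same at $x+u$ and at $x-u$. Pairing these two sets, we get for every function $w$
\begin{equation}
\E[V_u\,w(x,\Pi)]=\E\big[I\{u\in x\}\,g_u\,\big(w(x,\Pi)-w(x-u,\Pi)\big)\big]. \label{parts}
\end{equation}

\noindent\textbf{Lemma 2:} $\E\sum_{u\in x}(1-g_u)\le K\sqrt\omega\,|U|$.\\

\noindent\textbf{Proof:} The elements of $R$ contribute at most $\sqrt\omega\,|U|$. Fix $x$, $R$ and $u\in x\setminus R$, and put $W_u:=\sum_t(\lambda_t(u)-1)^2$. We have $|\log\lambda-(\lambda-1)|\le(\lambda-1)^2$ for $|\lambda-1|\le\frac12$. Considering the cases $W_u\le\frac14$ and $W_u>\frac14$, we get
\[
1-g_u\le\max_t\Big|\sum_{j\le t}(\lambda_j(u)-1)\Big|+4W_u .
\]
The $\lambda_t(u)-1$ are martingale differences with respect to $\{\Pi_t\}$. By Doob's inequality, the maximum has conditional mean at most $2\sqrt{\E[W_u\mid x,R]}$. Lemma 1 gives $\E\sum_{u\in x\setminus R}W_u\le K\omega|U|$, and the Cauchy--Schwarz inequality completes the proof. \hfill$\Box$\\

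The next lemma is the main step. Fix $R$, a set $x$, and distinct $u,v\in x\setminus R$. Call $x$, $x-u$, $x-v$, $x-u-v$ the four \emph{corners}. Let $\PP_y,\E_y$ refer to the law of $\Pi$, given $R$, when the unknown set is $y$. Under $\E_y$ the variables $V_u,V_v,g_u,g_v$ are evaluated at $y$. With $\lambda_t$ and $h_t$ always evaluated at $x$, abbreviate
\[
a_t:=\lambda_t(u),\quad b_t:=\lambda_t(v),\quad q_t:=\lambda_t(u,v),\quad r_t:=\frac{q_t}{a_tb_t},\quad H:=\sum_th_t(u,v).
\]
A term containing the factor $g_ug_v$ is read as zero when that factor vanishes.\\

\noindent\textbf{Lemma 3:}
\[
\Big|\sum_{y\text{ a corner}}\E_y[V_uV_v]+\E_x\Big[g_ug_v\sum_t(r_t-1)\Big]\Big|\le K\,\E_xH^2 .
\]

\noindent\textbf{Proof:} Note that $a_t,b_t\le2$ and $q_t\le2\min(a_t,b_t)$. Put $\rho_t:=|\log r_t|$ if $q_t>0$, and $\rho_t:=\infty$ otherwise. Let $\tau$ be the first $t$ with $\rho_1+\dots+\rho_t>1$, and $\tau:=\infty$ if there is none. This is a stopping time for $\{\Pi_t\}$.

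\medskip
\emph{Transcripts with $\tau=\infty$.} Here $\rho:=\sum_t\rho_t\le1$. With products of sequences taken termwise, the pair $(g_u,g_v)$ at the four corners equals, in order,
\[
(g(a),g(b)),\quad (g(a),g(br)),\quad (g(ar),g(b)),\quad (g(ar),g(br)).
\]
The likelihoods of the corners relative to $x$ are $1$, $\prod a_t$, $\prod b_t$, $\prod q_t$. The sum of the four values of $V_uV_v$, weighted by these likelihoods, is therefore
\[
\big(g(a)-g(ar)\big)\big(g(b)-g(br)\big)+g(ar)g(br)\Big(\prod_tr_t^{-1}-1\Big).
\]
Both differences in the first term are at most $\rho$ in absolute value. Also $|\sum_t(r_t-1)|\le2\rho$, and $\prod_tr_t^{-1}-1=-\sum_t(r_t-1)+O(\rho^2)$. So adding $g(a)g(b)\sum_t(r_t-1)$ to the weighted sum leaves a remainder $O(\rho^2)$.

The remainder vanishes unless one of $g(a),g(ar)$ and one of $g(b),g(br)$ are positive. In that case $a_t,b_t\ge e^{-3}$ for all $t$, by (\ref{g}), and so
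\[
h_t=\sqrt{a_tb_t}\,|\sqrt{r_t}-1|\ge\rho_t/K .
\]
Thus these transcripts contribute at most $K\E_xH^2$.

\medskip
\emph{Transcripts with $\tau\le T$.} Fix a corner $y$, and let $\ell_t:=p_t(y)/p_t(x)$, which is $1$, $a_t$, $b_t$ or $q_t$. Let $A_t$ be the event that $\ell_1,\dots,\ell_t>0$ and that the partial products defining $g_u$ and $g_v$ at $y$ stay in $(e^{-1},e)$ up to time $t$. It is determined by $\Pi_t$. Under $\PP_y$, we have $V_uV_v=0$ outside $A_t$. We claim that on $A_t\cap\{\tau=t\}$,
\begin{equation}
\ell_1\cdots\ell_t\le K(h_1+\dots+h_t)^2. \label{stop}
\end{equation}

Since $\rho_1+\dots+\rho_{t-1}\le1$, the products of the $a_j$ and of the $b_j$ over $j<t$ are at most $e^2$. Hence $\ell_1\cdots\ell_{t-1}\le e^5$. As before, $h_j\ge\rho_j/K$ for $j<t$. If $\rho_1+\dots+\rho_{t-1}\ge\frac12$, then (\ref{stop}) follows from $\ell_t\le4$.

Otherwise $\rho_t>\frac12$. Then $q_t=0$, or $q_t$ and $a_tb_t$ differ by a factor exceeding $\sqrt e$. In either case,
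\[
\max(q_t,a_tb_t)\le Kh_t^2 .
\]
It remains to compare $\ell_t$ with this maximum, using $A_t$:
\begin{itemize}
\item for $y=x$, we have $a_t,b_t\ge e^{-2}$, so $\ell_t=1\le e^4a_tb_t$;
\item for $y=x-u$, we have $q_t/a_t\ge e^{-2}$, so $\ell_t=a_t\le e^2q_t$, and $y=x-v$ is symmetric;
\item for $y=x-u-v$, we have $\ell_t=q_t$.
\end{itemize}
This proves (\ref{stop}). Changing measure at time $\tau$,
\[
\E_y\big[|V_uV_v|;\ \tau\le T\big]\le\sum_t\E_x\big[\ell_1\cdots\ell_t;\ A_t,\ \tau=t\big]\le K\E_xH^2 .
\]

Finally, suppose that $\tau\le T$ and $g(a)g(b)>0$. Then (\ref{stop}) for $y=x$ gives $H\ge1/K$. Also $a_tb_t\ge e^{-4}$ for all $t$, so $|r_t-1|\le Kh_t$. Hence $g(a)g(b)|\sum_t(r_t-1)|\le KH\le KH^2$. \hfill$\Box$\\

\noindent\textbf{Proof of Theorem 2:} Let $V:=\sum_uV_u\gamma_u$. Since $F$ is a function of $\Pi$, (\ref{parts}) and Lemma 2 give
\begin{equation}
\E\langle\psi(x)-F,V\rangle=\E\sum_{u\in x}g_u\langle\gamma_u,\partial_u\psi(x)\rangle\ge\frac{|U|}2\big(1-\zeta-K\sqrt\omega\,\big). \label{num}
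\end{equation}
We used here that $0\le g_u\le1$ and that $\partial_u\psi(x)$ is independent of $I\{u\in x\}$.

To bound $\E\|V\|^2$, average Lemma 3 over $R$ and over the sets $x$ containing $u,v$, and sum over pairs. Since $H^2\le T\sum_th_t^2$, Lemma 1 bounds the total remainder by $KT^2S/\sqrt\omega=KT\sqrt\omega\,|U|$. Writing $r_t(u,v)$ for $r_t$, we get
\[
\E\|V\|^2\le|U|+KT\sqrt\omega\,|U|-\sum_t\E\sum_{u\ne v\in x}\langle\gamma_u,\gamma_v\rangle\,g_ug_v\,(r_t(u,v)-1).
\]

Fix $x$, $\Pi$ and $t$. For $u\in x$ with $g_u>0$, let $Z_u:=I\{u\notin\xi_t\}/Q_t(u\notin\xi_t)$. By (\ref{lr}), the covariance of $Z_u$ and $Z_v$ under $Q_t$ is $r_t(u,v)-1$. A covariance matrix is positive semidefinite, so
\begin{align*}
-\sum_{u\ne v\in x}\langle\gamma_u,\gamma_v\rangle\,g_ug_v\,(r_t(u,v)-1)
&\le\sum_{u\in x,\ g_u>0}g_u^2\,\frac{Q_t(u\in\xi_t)}{(1-\theta)\lambda_t(u)}\\
&\le\sum_{u\in x}\frac{Q_t(u\in\xi_t)}{1-\theta},
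\end{align*}
where the last step uses (\ref{g}). The right side has mean $|U|\theta/(2(1-\theta))$. Thus
\[
\E\|V\|^2\le|U|\Big(1+\frac{T\theta}{2(1-\theta)}+KT\sqrt\omega\Big).
\]
The theorem follows from this, (\ref{num}) and the Cauchy--Schwarz inequality. \hfill$\Box$\\

We now return to graphs. Let $U$ be the set of links $(i,i+j)$ with $1\le j\le2d$, addition being modulo $N$, so that $|U|=2L$. Regard the random set $x\subseteq U$ as a graph. All its degrees are binomial with mean $d$. Hoeffding's inequality gives
\begin{equation}
\PP(x\notin\G)\le4Ne^{-\sqrt d}, \label{typ}
\end{equation}
which is smaller than every inverse power of $N$.\\

\noindent\textbf{Lemma 4:} Suppose that $\|\psi\|\le N^K$, $\zeta\to0$, $n/L\to\infty$ and $nS/L^2\to0$. Then the output $F$ of any $S$-bit algorithm on $n$ split samples from $x$ satisfies
\[
\E\big[\|F-\psi(x)\|^2;\ x\in\G\big]\ge(1-o(1))\frac{L^2}{n}.
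\]

\noindent\textbf{Proof:} By projecting, we may assume $\|F\|\le N^K$. Fix $\beta\in(0,\frac12)$ and put
\[
\theta:=1-e^{-\beta},\qquad k:=\lfloor(1-\beta)\beta L\rfloor,\qquad T:=\lceil n/k\rceil .
\]
Each player will generate $k$ samples, run the algorithm on them until $n$ have been used, and send its state as the message.

Player $t$ gives each link of $\xi_t$ an independent Poisson$(\beta)$ multiplicity conditioned to be positive. Given $x$, the links of $x$ then have independent Poisson$(\beta)$ multiplicities. For each node $i$, the player lists the endpoints of these copies of its out-links in random order. If $i$ has out-degree $d_i$, the list has Poisson$(\beta d_i)$ length, and given the length its entries are independent uniform out-neighbors of $i$. The player then draws $k$ independent uniform nodes and pairs each with the next unused entry of its list. If the list has run out, an arbitrary node is used.

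Were the lists extended indefinitely by independent out-neighbors, this would produce exact split samples. For $x\in\G$, a list has mean length $(1+o(1))\beta d$, while the demand on it is binomial with mean at most $(1-\beta)\beta d$. By Chernoff bounds, some list of some player runs out with probability at most $2NTe^{-\kappa d}$, where $\kappa=\kappa(\beta)>0$. As $T$ is polynomial in $N$, this event and the event in (\ref{typ}) add only $o(1)$ to the mean square error. This is negligible because $L^2/n\to\infty$.

Now $T\to\infty$ and $\omega=TS/(2L)\to0$. Theorem 2 bounds the mean square error below by
\[
(1-o(1))\frac{L}{T(e^\beta-1)}=(1-o(1))\,\frac{(1-\beta)\beta}{e^\beta-1}\cdot\frac{L^2}{n}.
\]
Since $\beta$ can be taken arbitrarily small, the claim follows. \hfill$\Box$\\

\noindent\textbf{Proof of Theorem 1(a):} Define $z^*(x)$ for all $x\subseteq U$ by giving a loop to any node without out-links. Take $\psi:=(\alpha d/c)z^*$ and $\gamma_{(i,j)}:=\delta_j$.

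Let $u=(i,j)$ and suppose that $x+u\in\G$. Let $P,z$ and the out-degree $d_i$ refer to $x+u$, and let $P',z'$ refer to $x-u$. The two matrices differ only in row $i$, where the difference is $(\delta_j-p'(i,\cdot))/d_i$. Since
\[
(I-cP'^\top)(z-z')=c(P-P')^\top z,
\]
we get, with $G:=\sum_{l\ge0}c^lP'^{\,l}$,
\[
z(j)-z'(j)=\frac{c\,z(i)}{d_i}\Big(G(j,j)-(P'G)(i,j)\Big).
\]
Here $G(j,j)\ge1$. Every positive power of $P'$ has entries at most $2/d$, so $(P'G)(i,j)\le2/(\alpha d)$. By (\ref{flat}), $\langle\gamma_u,\partial_u\psi(x)\rangle\ge1-o(1)$, uniformly in $u$ and $x$.

We have $\PP(x+u\notin\G)\le2\PP(x\notin\G)$, and $\psi$ is polynomially bounded. So (\ref{typ}) gives $\zeta\to0$. By Lemma 4, every $S$-bit algorithm has, on some graph in $\G$, an error of at least
\[
(1-o(1))\,\frac{\alpha^2}{N}\Big(\frac{c}{\alpha d}\Big)^2\frac{L^2}{n}=(1-o(1))\,\frac{c^2N}{n}.
\]
This completes the proof. \hfill$\Box$

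\section{Remarks}

\begin{enumerate}

\item The finite time analysis of \cite{BM} asks that the top $m$ pages appear among the top $M$ of the output. The same obstruction applies to this criterion, already for $m=M=1$.

Let $N$ be even. Consider the graphs on $3N+4$ nodes with out-degrees between $1$ and $2d$, in which the largest component of $z^*$ exceeds the second largest by at least $\Delta>0$. With unlimited memory, $O(L\log N)$ samples find the top page, whatever the value of $\Delta$.\\

\textbf{Theorem 3:} Let $S\ge\log N$ and $n^*:=\min\{N^2/\Delta^2,\ L^2/S\}$, and suppose that $n^*/L\to\infty$. An $S$-bit algorithm that names the top page of each such graph with probability at least $2/3$ needs $\Omega(n^*)$ samples.\\

\textbf{Proof:} Suppose that $n_1=o(n^*)$ samples suffice along a subsequence. Choose $n=o(n^*)$ with $\max(n_1,L)=o(n)$, and put $\sigma:=L/\sqrt n$. Then $\sigma\to\infty$, $d\Delta=o(\sigma)$ and $\Delta=o(N)$. We construct an estimate that violates Lemma 4.

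Let $\chi(j):=(-1)^j$. Let $\mu_i(x)$ be the average of $\chi$ over the out-neighbors of $i$ in $x$, or zero if there are none, and put $\psi(x):=d\sum_i\mu_i(x)$. For $u=(i,j)$ take $\gamma_u:=\chi(j)$. If $i$ has $d'$ out-links in $x-u$, then
\[
\gamma_u\,\partial_u\psi(x)=\frac{d}{d'+1}\big(1-\chi(j)\mu_i(x-u)\big).
\]
This is non-negative. It tends to $1$ in probability, since half of the $2d$ possible out-neighbors of $i$ are even. So $\zeta\to0$.

From the first $n$ samples compute $\frac Ln\sum_k\chi(Y_k)$, which has mean $\psi(x)$ and variance $\sigma^2(1-\psi(x)^2/L^2)$. Round it to a nearest even integer $\nu\in[-L,L]$, and let $W:=\psi(x)-\nu$. For $x\in\G$ we have $\E[W^2\mid x]\le(\sigma+1)^2$. If also $|\psi(x)|\le L/2$, the central limit theorem gives $\E[|W|\mid x]\ge0.6\,\sigma$ for large $N$. The $\mu_i(x)$ are independent and symmetric, so $\PP(|\psi(x)|>L/2)\le4/N$.

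Form a new graph on three copies $C_1,C_2,C_3$ of $\{1,\dots,N\}$ and four further nodes $w_\pm,w'_\pm$, with the following links.
\begin{itemize}
\item Node $i\in C_1$ points to $j\in C_3$ when $(i,j)\in x$.
\item Each node of $C_2$ points to $d$ nodes of $C_3$. These are chosen by a fixed rule so that the sum of $\chi$ over the endpoints of all $L$ links is $-\nu$. This is possible because $L$ and $\nu$ are even and $d<N/2$.
\item Even nodes of $C_3$ point to $w_+$, and odd ones to $w_-$.
\item The nodes $w_+,w'_+$ point to each other, as do $w_-,w'_-$.
\end{itemize}
Given $\nu$, one split sample from $x$ suffices to simulate a split sample from the new graph.

Let $x\in\G$. The new vector $z^*$ equals $1$ on $C_1\cup C_2$ and is $O(N/d)$ on $C_3$. Solving the remaining equations gives
\[
z^*(w_\pm)\ge\frac{cN}2,\quad z^*(w'_\pm)=1+cz^*(w_\pm),\quad z^*(w_+)-z^*(w_-)=\frac{c^2W}{(1-c^2)d}.
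\]
So if $|W|\ge d\Delta/c^2$, the top page is $w_+$ or $w_-$ according to the sign of $W$, and it leads by at least $\Delta$.

Run the ranking algorithm on $n_1$ fresh simulated samples. Put $\epsilon:=1$ if it names $w_+$, and $\epsilon:=-1$ otherwise. For $x\in\G$ with $|\psi(x)|\le L/2$,
\[
\E[\epsilon W\mid x]\ge\tfrac13\E[|W|\mid x]-O(d\Delta)\ge(0.2-o(1))\sigma .
\]
For such $x$, the estimate $F:=\nu+\epsilon\sigma/5$ has mean square error at most $(0.96+o(1))\sigma^2$. The other $x\in\G$ contribute $O(\sigma^2/N)$. But $F$ uses $(1+o(1))n$ samples and $O(S)$ bits, so Lemma 4 gives the lower bound $(1-o(1))\sigma^2$. This is a contradiction. \hfill$\Box$\\

The proof of Theorem 1(c) uses only the bound on the out-degrees. Hence the term $L^2/S$ is optimal up to a factor $(\log N)^3$ when $KN\log N\le S\le L$ and $1/\Delta$ is polynomially bounded.

\item Theorem 2 is sharp for every number of players. Take $\psi(x)=|x|$ and let player $t$ send $|\xi_t|$. The statistic $\sum_t|\xi_t|/(T\theta)$ equals $|x|$ plus uncorrelated noise of variance $|U|(1-\theta)/(2T\theta)$. Since $|x|$ has variance $|U|/4$, the best affine function of this statistic has mean square error exactly
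\[
\frac{|U|}{4+\frac{2T\theta}{1-\theta}} .
\]
So for fixed $\theta$, messages of $o(|U|/T)$ bits are asymptotically no more useful than counts. This remains true for $T\gg\log|U|$, when the players together know $x$ with high probability.

\end{enumerate}

\section{Conclusions}

We summarize what these results say about the scheme of \cite{BM}, and what they leave open.

\begin{enumerate}
\item On nearly regular graphs with $L\ll n\ll L^2/S$, its averaged form is within a factor of two of every $S$-bit algorithm. This includes algorithms that are centralized, computationally unbounded, and told that all links of a page are equally likely.

\item The factor of two comes from sampling the term $\one-z$, which involves nothing unknown. Scheme (\ref{var}) removes it, at the price of moving every component at each step.

\item Knowledge of the model starts to help between $nS\asymp L^2$ and $nS\asymp L^2(\log N)^3$. We have not determined the error inside this window. The lower bound holds for every class of chains containing those of $\G$, but the optimal constant for very irregular graphs remains open.
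\end{enumerate}

\end{document}
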